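# The Price of Unknown Probabilities in Centrality-Aware Link Recommendations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Centrality-aware link recommendation selects $k$ links for a user so as to maximize the expected decrease of her distances to the rest of the network. The greedy algorithm comes within a constant factor of the optimum when the acceptance probability of each link is known. Recommenders, however, produce scores, and the function that turns scores into probabilities is at best known roughly. We determine the cost of this uncertainty up to constant factors. We assume that a higher score never means a lower probability, that all links are recommended at once, and that $k\le\sqrt n$ in a network of $n$ nodes.

When only the scores are known, we construct networks on which every randomized choice of $k$ links can lose a factor $\Omega(\log n\,(1+\log k/\log\log n))$, and networks on which a constant factor requires $\Omega(k\log n\log 2k)$ links. These bounds need no complexity assumption. They hold even if the function is known to be a power law, an exponential, or a logistic curve. We match both with a polynomial-time algorithm. More generally, we find the tight tradeoff among the number of links shown, the approximation ratio, and the multiplicative error of any available probability estimates.

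**Categories and Subject Descriptors**

F.2.2 [**Nonnumerical Algorithms and Problems**]: Computations on discrete structures; G.2.2 [**Graph Theory**]: Network problems

**Keywords**

Link Recommendations, Node Centrality, Calibration, Distortion, Lower Bounds

## 1. INTRODUCTION

A recommended link helps a user only if she accepts it, so a recommender must weigh the benefit of a link against its chance of being accepted. Parotsidis, Pitoura and Tsaparas [13] capture this in the *centrality-aware link recommendation* (CALR) problem. Each candidate link of a user $u$ is accepted independently with a given probability, and the goal is to choose $k$ candidates that maximize the expected reduction in the sum of distances from $u$. They prove that the greedy algorithm obtains a $1-1/e$ fraction of the optimum.

This guarantee takes the probabilities as input, whereas link predictors return scores. The experiments in [13] convert scores with logarithmic, linear, power-law and exponential functions, and the choice visibly affects the outcome. The curves measured on real data follow no common shape. The authors leave the conversion as a question for future work.

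In this paper, we ask how far their guarantee extends when the conversion is unknown. We trust the order of the scores. We may also have estimates of the probabilities that are correct within a factor $\Delta$, where $\Delta=\infty$ means that we have none. A recommendation has *ratio* $D$ if, for all probabilities consistent with this information, it achieves a $1/D$ fraction of the value of the best $k$ links for those probabilities.

Two things are unknown. The first is how far down the ranking the links remain likely to be accepted. The second is how likely the good links are. If their probability is $p$, then it pays to send about $1/p$ links to the same region of the network, so the right amount of redundancy depends on $p$. We show that the costs of these two unknowns multiply, and that arbitrary monotone probabilities cost only a constant factor more.

For $k\le\sqrt n$, our contributions are the following.

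- With scores alone, the best ratio for a randomized choice of $k$ links is $\Theta(\log n\,(1+\log k/\log\log n))$. This is $\Theta(\log^2 n/\log\log n)$ when $k=n^{\Omega(1)}$. For any fixed ratio $D>1$, a list of $\Theta(k\log n\log 2k)$ links is necessary and sufficient.
- These lower bounds hold when every candidate is a friend of a friend, the score is the fraction of the user's friends that the candidate shares, and the conversion is known to belong to one of three standard two-parameter families.
- For every error $\Delta$ and ratio $D\ge2$, we determine the shortest possible expected length of the list up to a constant factor. In particular, with $k$ links, running the greedy algorithm on the estimates is optimal up to a constant factor exactly when $\Delta=O(\log n)$. Beyond that point, our algorithm reduces the dependence on $\Delta$ from linear to at most logarithmic.

Section 2 reviews related work and Section 3 defines the problem. We prove the lower bounds in Section 4 and give the algorithms in Section 5. Section 6 combines them, and Section 7 concludes.

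## 2. RELATED WORK

Adding edges to make one node more central has been studied for closeness by Crescenzi et al. [5] and for coverage centrality by D'Angelo et al. [6], with edges that are certain to appear. The closest work to ours is [13], which introduces acceptance probabilities and applies the greedy analysis of Nemhauser et al. [12]. For coverage objectives in which all probabilities have the same known value, Barman et al. [3] determine the best polynomial-time ratio. In all these works the objective is known, and the obstacle is computational.

Robust submodular maximization deals with an objective that is known only to lie in a given family. Krause et al. [10] give bicriteria algorithms for finite families. He and Kempe [9] and Chen et al. [4] study influence maximization with uncertain probabilities, using a worst-case ratio like ours. Their main aim is to find a robust solution for a given instance. We determine how good the most robust solution can be guaranteed to be when the probabilities are ordered.

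The loss caused by knowing only an order is called *distortion* in social choice, following Procaccia and Rosenschein [15]. Anshelevich and Sekar [1] study it for graph problems with ordered edge weights. In our problem the ordered quantities are probabilities, and even multiplying all of them by one number changes the best solution. This aspect is related to the simultaneous optimization of concave objectives by Goel and Meyerson [8]. Sekar et al. [16] select items by test scores, but they design the scores from the item distributions.

We borrow two known ideas. The chain in Section 4.2 is the classical geometric construction behind logarithmic lower bounds in pricing and online search (see, e.g., [7]). Our scans use the thresholding method of streaming submodular maximization [2], in the form used by Kuhnle [11], where an item is kept if its gain is a given fraction of the current value. To our knowledge, the two-dimensional construction of Section 4.3, the analysis of the scans under unknown probabilities, and the resulting tight bounds are new.

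## 3. PROBLEM FORMULATION

Let $G=(V,E)$ be a connected, unweighted, undirected graph with at most $n$ nodes. Let $u\in V$ be a user, and let $C$ be a set of candidate links incident to $u$ and not in $E$. Throughout, $n$ exceeds a suitable absolute constant, $1\le k\le\sqrt n$, and logarithms are in base 2.

If the links $F\subseteq C$ are accepted, the reduction is
$$r(F)=\sum_{v\in V}\big(d_G(u,v)-d_{G\cup F}(u,v)\big).$$
The function $r$ is monotone and submodular [13], and $r(\emptyset)=0$. We write $w(e)=r(\{e\})$ and $w(S)=\sum_{e\in S}w(e)$. Note that $1\le w(e)\le n^2$ and $w(C)\le n^3$.

For $y\in[0,1]^C$, let $F_y$ contain each link $e$ independently with probability $y_e$. Define
$$R(y)=E[r(F_y)],\qquad \mu(e,y)=E[r(F_y\cup e)-r(F_y)].$$
Let $p|_S$ be the vector equal to $p$ on $S$ and to zero elsewhere. The expected reduction from recommending $S$ under probabilities $p$ is $R_p(S)=R(p|_S)$. For $e\notin S$,
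$$R_p(S\cup e)-R_p(S)=p_e\,\mu(e,p|_S).$$
A number $q$ in place of $p$ stands for the vector with all entries equal to $q$. The ESSSP algorithm of [13] computes $R_p(S)$ in polynomial time. Our benchmark is $\mathrm{OPT}(p)=\max_{|T|\le k}R_p(T)$.

Each link has a score $x_e$. If $1\le\Delta<\infty$, it also has an estimate $\pi_e\in(0,1]$. A vector $p\in[0,1]^C$ is *admissible* if $p_e=f(x_e)$ for some nondecreasing function $f$, and $\pi_e\le p_e\le\Delta\pi_e$ for all $e$. The second condition is dropped when $\Delta=\infty$.

**PROBLEM 1.** [UNCALIBRATED CALR]. *Given $G$, $u$, $C$, $k$, $\Delta$, the scores, the estimates, and a ratio $D$, select a possibly random set $S\subseteq C$ such that $E[R_p(S)]\ge \mathrm{OPT}(p)/D$ for every admissible $p$, and the length $E|S|$ is as small as possible.*

We express our bounds through
$$\Lambda=\max\Big\{1,\frac{\min\{\Delta,n\}}{\log n}\Big\},\qquad \Phi(D)=\min\{\Delta,\log n\}+\frac{\log k\,\log\Lambda}{\log D}.$$
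We will show that for $D\ge2$ the optimal worst-case length is $\Theta(k\,\Phi(D)/D)$. We use the following standard consequences of submodularity.

**PROPERTY 3.1.**

*(a) $R(y)$ is nondecreasing in $y$. The marginal $\mu(e,y)$ is nonincreasing in $y$ and is at most $w(e)$.*

*(b) If a random set $S'\subseteq S$ contains each link of $S$ with probability $c$, then $E[R_p(S')]\ge cR_p(S)$. In particular, $R(cy)\ge cR(y)$ for $0\le c\le1$.*

*(c) For all $p$, $y$ and $T\subseteq C$,*
$$R_p(T)\le R(y)+\sum_{e\in T:\ y_e<p_e}p_e\,\mu(e,y).$$

*Proof.* Part (a) holds because $r(F)$ is nondecreasing in $F$, while $r(F\cup e)-r(F)$ is nonincreasing in $F$.

For (b), order $S$ and let $g_e$ be the gain in $R_p$ of $e$ over its predecessors in $S$. By submodularity, $R_p(S')\ge\sum_{e\in S'}g_e$, and the right side has expectation $cR_p(S)$. Independent sampling gives the second claim.

For (c), let $F'$ contain each link of the sum with probability $p_e$, independently of the other links and of $F_y$. By (a), $R_p(T)\le E[r(F_y\cup F')]$. By submodularity, $r(F_y\cup F')\le r(F_y)+\sum_{e\in F'}\big(r(F_y\cup e)-r(F_y)\big)$. Take expectations. □

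## 4. COMPLEXITY ANALYSIS

In this section we prove the lower bounds. They apply to every distribution over sets $S$, however it is computed. We first describe a family of networks, and then obtain the two terms of $\Phi$ in turn.

### 4.1 The networks

The network $H(A,I,h)$ has integer parameters $1\le A\le\frac14\log n$, $h\ge4$ and $I\ge1$, with $2^{h(I-1)}\le k$. For $0\le i<I$, let $\ell_i=2^{hi}$.

There is a *group* $(a,i)$ for every *type* $0\le i<I$ and every integer *level* $a$ with
$$1\le a-(h-1)i\le A. \tag{1}$$
Thus there are $AI$ groups. Group $(a,i)$ consists of $\lfloor k/\ell_i\rfloor$ disjoint *blocks*. A block is a complete bipartite graph between $\ell_i$ *candidate nodes* and $2^{a+i}$ *far nodes*. The set $C$ consists of the links from $u$ to the candidate nodes, so every group has at most $k$ links. By (1),
$$2\le 2^{a+i}/\ell_i\le2^A. \tag{2}$$

Let $M=A+(h-1)(I-1)$ be the largest level. The user has $2^{M+1}$ friends, and a candidate node of level $a$ is adjacent to $2^{M+1}-2^a$ of them. Its score is the fraction of the user's friends that it shares,
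$$x_a=1-2^{a-M-1}.$$
Higher levels therefore have lower scores. There are no other edges.

The network has at most $2k2^A$ friends, $kAI$ candidate nodes and $2kI2^A$ far nodes. Since $I\le\log n$, it has at most $6kI2^A\le6n^{3/4}\log n\le n$ nodes in total.

Candidate nodes are at distance 2 from $u$, and far nodes are at distance 3. A candidate node moves to distance 1 when its own link is accepted. A far node moves to distance 2 when some link of its block is accepted. This gives the following.

**PROPERTY 4.1.** *In $H(A,I,h)$, the reduction $r(F)$ equals $|F|$ plus the number of far nodes in the blocks that $F$ reaches.*

All probability vectors in this section depend only on the level, so we index them by level. When $\Delta=\infty$ we read $1/\Delta$ as zero.

### 4.2 An unknown cutoff

We call $H(A,1,4)$ with $A=\lfloor\frac14\log n\rfloor$ the *chain*. It has $k$ links at each level $b=1,\dots,A$. Each has $w(e)=2^b+1$, and the reduction is additive.

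**Lemma 4.2 (Chain).** *With suitable estimates, every solution of ratio $D$ on the chain has length at least $k\min\{\Delta,A\}/(6D)$.*

*Proof.* Let $\pi_b=2^{-b}/\Delta$. For each level $a$, let $p^a_b=\max\{\pi_b,2^{-a}\}$ for $b\le a$, and $p^a_b=\pi_b$ for $b>a$. The vector $p^a$ is admissible, and the links of level $a$ show that $\mathrm{OPT}(p^a)\ge k$.

Summed over all $A$ vectors, a link of level $b$ contributes at most
$$2^{b+1}\Big(A\pi_b+\sum_{a\ge b}2^{-a}\Big)\le\frac{2A}{\Delta}+4.$$
Hence $Ak/D\le(2A/\Delta+4)\,E|S|$, which implies the claim. □

### 4.3 An unknown cutoff and an unknown redundancy

A *profile* for group $(a,i)$ is a probability vector $z$ with
$$z_a\ge\frac1{4\ell_i},\qquad z_b\le\frac{\exp(-2^{b-a})}{\ell_i}\quad\text{for all levels } b. \tag{3}$$
Under such a profile, groups far from $(a,i)$ are poor substitutes for it. Lowering the level or the type makes the blocks smaller. Raising the level makes acceptance unlikely. Raising the type makes the blocks larger, but leaves so few of them that most links are wasted. To make this precise, let
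$$O_{a,i}=\frac{k\,2^{a+i}}{10\,\ell_i}.$$

**Lemma 4.3 (Separation).** *Fix a profile $z^{a,i}$ for every group. Then $\mathrm{OPT}(z^{a,i})\ge O_{a,i}$, and every $S\subseteq C$ satisfies*
$$\sum_{(a,i)}\frac{R_{z^{a,i}}(S)}{O_{a,i}}\le\frac{60\,|S|}{k}+160\cdot2^{-h/2}AI.$$

*Proof.* Recommend all links of group $(a,i)$. The group has at least $k/(2\ell_i)$ blocks, and each is reached with probability at least $1-\exp(-1/4)>1/5$. This proves the first claim.

For the second claim we use
$$\sum_{\alpha\in\mathbb Z}2^\alpha\exp(-2^\alpha)\le\sum_{\alpha\in\mathbb Z}2\int_{2^{\alpha-1}}^{2^\alpha}\exp(-s)\,ds=2. \tag{4}$$
Let $s_{b,j}\le k$ be the number of links of $S$ in group $(b,j)$. Under $z=z^{a,i}$, the expected number of blocks of this group that are reached is at most $\min\{s_{b,j}z_b,\ k/\ell_j\}$. Put $\alpha=b-a$ and $\beta=j-i$. The far nodes of group $(b,j)$ then contribute at most
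$$10\cdot2^{\alpha+\beta}\min\Big\{\frac{s_{b,j}}k\exp(-2^\alpha),\ 2^{-h\beta}\Big\} \tag{5}$$
to $R_z(S)/O_{a,i}$. By Property 4.1, the sum in the lemma consists of three parts.

*Far nodes with $\beta\le0$.* Use the first term of the minimum in (5). Fix $(b,j)$ and sum over $(a,i)$. By (4) and $\sum_{\beta\le0}2^\beta=2$, the result is at most $40s_{b,j}/k$. Summing over $(b,j)$ gives $40|S|/k$.

*Far nodes with $\beta\ge1$.* The minimum in (5) is at most the geometric mean of its two terms, and hence at most $\exp(-2^{\alpha-1})\,2^{-h\beta/2}$. Fix $(a,i)$ and sum over $(b,j)$. By (4) and $h\ge4$, the result is at most
$$10\sum_{\alpha\in\mathbb Z}2^\alpha\exp(-2^{\alpha-1})\sum_{\beta\ge1}2^{(1-h/2)\beta}\le10\cdot4\cdot2^{2-h/2}.$$
Summing over $(a,i)$ gives $160\cdot2^{-h/2}AI$.

*Candidate nodes.* The endpoint of a link contributes at most $(1/\ell_i)/O_{a,i}=10/(k2^{a+i})$ to the term $(a,i)$. Summing over $a\ge1$ and $i\ge0$ gives at most $20/k$ per link. □

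We now make the groups numerous while keeping all their profiles consistent with one vector of estimates.

**Theorem 4.4.** *For every $1\le\Delta\le\infty$ and $D\ge2$, there is an instance on which every solution of ratio $D$ has length $\Omega(k\,\Phi(D)/D)$.*

*Proof.* Lemma 4.2 accounts for the first term of $\Phi$. If $\Lambda=1$, the second term is zero. If $1<\Lambda<16$, the first term is $\log n$ and the second is at most $2\log n$. It remains to account for the second term when $\Lambda\ge16$. Take $H(A,I,h)$ with
$$A=\big\lfloor\tfrac14\log\Lambda\big\rfloor,\qquad h=2\lceil\log(320D)\rceil,\qquad I=1+\Big\lfloor\frac{\log k}{h}\Big\rfloor. \tag{6}$$

For a level $b$, let $\iota(b)$ be the least integer $j\ge0$ with $b\le A+(h-1)j$. Set $\pi_b=1/(\Delta\,\ell_{\iota(b)})$, which is nonincreasing in $b$.

For group $(a,i)$, let $z^{a,i}$ equal $1/(4\ell_i)$ on levels $b\le a$ and zero on higher levels. This vector satisfies (3). Let $p^{a,i}$ be the coordinatewise maximum of $z^{a,i}$ and $\pi$. For $b\le a$, condition (1) gives $\iota(b)\le i$, so $z^{a,i}_b\le1/\ell_{\iota(b)}$. Hence $p^{a,i}$ is admissible.

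Next we bound the effect of raising the probabilities to $\pi$. Let $e$ be a link of group $(b,j)$. Then $(h-1)j<b\le A+(h-1)\iota(b)$, so $h(j-\iota(b))\le2A$. By (2), $w(e)\le2^{A+1}\ell_j$. Therefore
$$\pi_b\,w(e)\le\frac{2\cdot8^A}{\Delta}\le\frac{2}{AI},$$
where the last step uses $\Delta\ge\Lambda\log n\ge16^AI$. Property 3.1(c), with $T=S$ and $y=z^{a,i}|_S$, now gives
$$R_{p^{a,i}}(S)\le R_{z^{a,i}}(S)+\frac{2|S|}{AI}.$$

If $S$ has ratio $D$, the left side has expectation at least $O_{a,i}/D$. Divide by $O_{a,i}$, which is at least $k/5$ by (2), and sum over all groups. Lemma 4.3 and the choice of $h$ give
$$\frac{AI}D\le\frac{60\,E|S|}k+\frac{AI}{2D}+\frac{10\,E|S|}k.$$
Thus $E|S|\ge kAI/(140D)$. Finally, $A\ge\frac18\log\Lambda$, $I\ge(\log k)/h$, and $h=O(\log D)$. □

It is natural to hope that a parametric form for $f$ would help. The next result covers the power laws and exponentials that generalize the functions tried in [13], as well as the logistic curves of Platt scaling [14].

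**Corollary 4.5.** *Let $\Delta=\infty$. Theorem 4.4 still holds if $f$ is known to belong to any one of the families*
$$f(x)=\frac{x^\gamma}{\ell},\qquad f(x)=\frac{\exp(\gamma(x-1))}{\ell},\qquad f(x)=\frac1{1+\ell\exp(\gamma(1-x))},$$
*with unknown parameters $\gamma,\ell\ge1$.*

*Proof.* Use the parameters (6). For group $(a,i)$, take $\ell=\ell_i$ and $\gamma=2^{M+1-a}\ge2$, so that $\gamma(1-x_b)=2^{b-a}$. Each of the three functions is at most $\exp(-2^{b-a})/\ell$ at $x_b$. Each is at least $1/(4\ell)$ at $x_a$, because $(1-1/\gamma)^\gamma\ge1/4$ and $1+\exp(1)<4$. So each defines a profile, and Lemma 4.3 gives $E|S|\ge kAI/(120D)$. Here $A=\Omega(\log n)$ and $I=\Omega(1+\log k/\log D)$. □

## 5. ALGORITHMS

In this section we match Theorem 4.4 on every network. We first analyze the greedy algorithm, which suffices when the estimates are good.

### 5.1 The Greedy algorithm

Let $\Delta<\infty$. Greedy repeatedly adds the link that increases $R_\pi$ the most. Let $X$ be its first $K$ links, or all of $C$ if $|C|<K$, and let $B=R_\pi(X)$.

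**Lemma 5.1 (Greedy).** *For every admissible $p$, we have $B\le R_p(X)$ and $\mathrm{OPT}(p)\le R_p(X)+k\Delta B/K$.*

*Proof.* The first claim follows from $\pi\le p$. The successive gains of Greedy are nonincreasing, so every $e\notin X$ satisfies $\pi_e\,\mu(e,\pi|_X)\le B/K$. Hence $p_e\,\mu(e,p|_X)\le\Delta B/K$. Apply Property 3.1(c) with $y=p|_X$. □

With $K=k$, Greedy therefore has ratio at most $1+\Delta$. The linear dependence is real. Take $k$ high-score links with $w(e)=1$ and $k$ low-score links with $w(e)=2$, affecting disjoint sets of nodes, and let all estimates be $1/\Delta$. Greedy selects the low-score links. If their probability is $1/\Delta$ and the others have probability 1, it loses a factor $\Delta/2$.

### 5.2 The MultiScan algorithm

MultiScan, shown in Algorithm 1, passes through the candidates several times in order of score. Each scan pretends that all links have the same probability $q$, and keeps a link if it adds enough to the links that this scan has already kept. One further scan, which builds $S_0$, handles probabilities so small that overlaps hardly matter. The parameter $t>0$ controls the ratio.

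**Algorithm 1** The *MultiScan* algorithm

```
Input:  G, u, k, Δ, t, estimates π (if Δ < ∞),
        candidates C in a fixed order of nonincreasing score
Output: a set S of recommendations

 1: τ = t/k;  ρ = 1 + t;  X = ∅;  B = 0;  U = ∞
 2: if Δ < n then
 3:     X = the first K = ⌈k·min{Δ, log n}/t⌉ links of Greedy
 4:     if Δ ≤ log n then return X
 5:     B = R_π(X);  U = ρΛB
 6: S_0 = ∅
 7: for e in C, in order, do
 8:     if w(e) > (τ/2)·w(S_0) then add e to S_0
 9: Q = the numbers among 1, 1/ρ, 1/ρ², ... that exceed τ/2
10: for q in Q do
11:     S_q = ∅
12:     for e in C, in order, do
13:         gain = R_q(S_q ∪ e) − R_q(S_q)
14:         if R_q(S_q) < U and gain > τ·max{R_q(S_q), B} then
15:             add e to S_q
16: return the union of X, S_0, and all S_q with q in Q
```

**Lemma 5.2 (Small probabilities).** *If $P$ is a prefix of $S_0$ and $0\le q\le\min\{1,\tau/2\}$, then $R_q(P)\ge q\,w(P)/2$.*

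*Proof.* We use induction on $|P|$. The empty prefix is trivial. Let $P=P'\cup e$, where $e$ is the last link. Line 8 gives $w(e)\ge q\,w(P')$. Conditioning on whether $e$ is accepted,
$$R_q(P)\ge q\,w(e)+(1-q)R_q(P')\ge\frac q2\big(w(P)+w(e)-q\,w(P')\big)\ge\frac q2\,w(P).\qquad\square$$

Matching the lower bound requires both the spacing $\rho$ of the guesses and the scaled threshold $k\tau$ to be of order $D$. Rounding each probability down to a guess would multiply these two losses. We instead measure the rejected links against a copy of our own solution whose probabilities are inflated by $\rho$. The losses then add.

**Lemma 5.3 (Ratio).** *For every $t>0$, MultiScan has ratio $1+2t$.*

*Proof.* Fix an admissible $p$. Let $S$ be the output and $W=R_p(S)$. Note that $W\ge B$. If $\Delta<n$, Lemma 5.1 and the choice of $K$ give
$$\mathrm{OPT}(p)\le W+t\Lambda R_\pi(X). \tag{7}$$
If $\Delta\le\log n$, then $\Lambda=1$ and we are done. Assume from now on that $\Delta>\log n$.

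Let $y_e=\min\{1,\rho p_e\}$ for $e\in S$, and $y_e=0$ otherwise. Since $y/\rho\le p|_S$, Property 3.1(a,b) gives $R(y)\le\rho W$. We show that either (7) already proves the lemma, or
$$p_e\,\mu(e,y)\le\tau W\qquad\text{for all } e\notin S. \tag{8}$$
Fix $e\notin S$. Every link that precedes $e$ has probability at least $p_e$.

Suppose first that $p_e\le\tau/2$. Let $P$ be the set of links of $S_0$ that precede $e$. Since line 8 rejected $e$, Lemma 5.2 gives
$$p_e\,\mu(e,y)\le p_e\,w(e)\le\frac\tau2\,p_e\,w(P)\le\tau R_{p_e}(P)\le\tau W.$$

Otherwise, there is a $q\in Q$ with $q/\rho<p_e\le q$. Let $P$ be the set of links of $S_q$ that precede $e$. Then $y\ge q|_P$, and Property 3.1(a,b) gives
$$W\ge R_{p_e}(P)\ge\frac{p_e}q\,R_q(P). \tag{9}$$
Line 14 rejected $e$ for one of two reasons. If $R_q(P)\ge U$, then $\Delta<n$, and (9) gives $W\ge U/\rho=\Lambda R_\pi(X)$. In this case (7) yields $\mathrm{OPT}(p)\le(1+t)W$, which proves the lemma. If not, the gain of $e$ was too small, and
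$$p_e\,\mu(e,y)\le\frac{p_e}q\cdot q\,\mu(e,q|_P)\le\frac{p_e}q\,\tau\max\{R_q(P),B\}\le\tau W$$
by (9), $p_e\le q$ and $B\le W$.

We may thus assume (8). Apply Property 3.1(c) to an optimal set $T$. Links of $S$ do not appear in the sum, because they satisfy $y_e\ge p_e$. Hence
$$\mathrm{OPT}(p)\le\rho W+k\tau W=(1+2t)W.\qquad\square$$

**Lemma 5.4 (Length).** *If $2\le D\le k+1$ and $t=(D-1)/2$, then MultiScan returns $O(k\,\Phi(D)/D)$ links. For fixed $0<t<1/2$ it returns $O(k\,\Phi(2))$ links, with a constant that depends on $t$.*

*Proof.* In the first case, $D/(4k)\le\tau\le1/2$ and $\sqrt D\le\rho\le D$. It follows that
$$\frac1{\log(1+\tau/2)}=O\Big(\frac kD\Big),\qquad |Q|\le1+\frac{\log 4k}{\log\rho}=O\Big(\frac{\log2k}{\log D}\Big).$$
The set $X$ has $O((k/D)\min\{\Delta,\log n\})$ links. This settles the case $\Delta\le\log n$. Otherwise, the first term of $\Phi$ is $\log n$.

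The weight $w(S_0)$ is at least 1 after the first addition. It grows by a factor exceeding $1+\tau/2$ with each later addition, and it never exceeds $n^3$. Hence $|S_0|=O((k/D)\log n)$.

Suppose $\Delta\ge n$. The value $R_q(S_q)$ is at least $q$ after the first addition. It grows by a factor exceeding $1+\tau$ with each later addition, and it never exceeds $q\,w(C)\le qn^3$. Hence $|S_q|=O((k/D)\log n)=O((k/D)\log\Lambda)$.

Suppose $\log n<\Delta<n$. The quantity $R_q(S_q)+B$ starts at $B>0$ and grows by a factor exceeding $1+\tau/2$ with each addition. Before the last addition it is below $U+B\le2\rho\Lambda B$. Hence $|S_q|=O((k/D)(\log D+\log\Lambda))$.

In both ranges,
$$\sum_{q\in Q}|S_q|=O\Big(\frac kD\Big(\log2k+\frac{\log2k\,\log\Lambda}{\log D}\Big)\Big).$$
This is $O(k\,\Phi(D)/D)$, since $\log2k$ and $\log\Lambda$ are at most $\log n$.

For fixed $t<1/2$, the same argument applies with $1/\log(1+\tau/2)=O(k)$ and $|Q|=O(\log2k)$. □

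The algorithm is deterministic. Apart from Greedy, it makes $O((1+|Q|)\,|C|)$ calls to ESSSP.

## 6. THE TRADEOFF

We now combine the two sides. Recall that $k\le\sqrt n$ and that the probabilities are nondecreasing in the score.

### 6.1 Length vs ratio

**Theorem 6.1.** *For all $1\le\Delta\le\infty$ and $D\ge2$, the least expected length with which ratio $D$ can be achieved on every instance with at most $n$ nodes is*
$$\Theta\left(\frac kD\Big(\min\{\Delta,\log n\}+\frac{\log k\,\log\Lambda}{\log D}\Big)\right).$$
*The constants are absolute. The bound is attained in polynomial time, and deterministically if $D\le k+1$.*

*Proof.* The lower bound is Theorem 4.4. For $D\le k+1$, the upper bound follows from Lemmas 5.3 and 5.4. For larger $D$, run MultiScan for ratio $k+1$ and keep each link with probability $(k+1)/D$. By Property 3.1(b), the result has ratio $D$. Its expected length is $O(k\,\Phi(k+1)/D)$, and
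$$\Phi(k+1)\le\min\{\Delta,\log n\}+\log\Lambda\le2\min\{\Delta,\log n\}. \tag{10}$$
The right side is at most $2\Phi(D)$. □

The second part of Lemma 5.4 extends this to fixed ratios below 2. With $\Delta=\infty$, we obtain the following.

**Corollary 6.2.** *With scores alone, and for every fixed $D>1$, a list of $\Theta(k\log n\log2k)$ links is necessary and sufficient for ratio $D$.*

### 6.2 Recommending only $k$ links

**Corollary 6.3.** *The best worst-case ratio of a randomized algorithm that never recommends more than $k$ links is $\Theta(\Psi)$, where*
$$\Psi=\min\{\Delta,\log n\}+\frac{\log k\,\log\Lambda}{\log\log n}.$$
*It is attained in polynomial time, and deterministically if $\Delta\le\log n$ or $k\ge\log^2n$.*

*Proof.* Note that $\Psi=\Phi(\log n)=o(\log^2n)$. Suppose that $k$ links achieve ratio $D$. After doubling $D$, we may assume $D\ge2$. Theorem 4.4 gives $D=\Omega(\Phi(D))$. If $D\le\log^2n$, then $\Phi(D)\ge\Psi/2$. Otherwise $D\ge\Psi$ already.

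For the upper bound, Greedy suffices when $\Delta\le\log n$. Otherwise $\Psi\ge\log n$. Run MultiScan for ratio $D=\min\{\log n,k+1\}$. If it returns more than $k$ links, keep a uniformly random subset of size $k$. By Property 3.1(b) and Lemma 5.4, the ratio is $O(D+\Phi(D))$. This is $O(\Psi)$, directly if $D=\log n$, and by (10) if $D=k+1$.

If $k\ge\log^2n$, use instead $D=c\Psi$ for a large constant $c$. Then $D\le k+1$ and $\Phi(D)\le\Psi$, so MultiScan itself returns at most $k$ links. □

Table 1 shows the three regimes. Greedy has worst-case ratio $\Theta(\Delta)$ for every finite $\Delta$, so it is optimal up to a constant factor exactly when $\Delta=O(\log n)$.

**Table 1: The best ratio achievable with $k\le\sqrt n$ links.**

| Error of the estimates | Best ratio |
|---|---|
| $\Delta\le\log n$ | $\Theta(\Delta)$ |
| $\log n\le\Delta\le n$ | $\Theta\big(\log n+\log k\cdot\log(\Delta/\log n)/\log\log n\big)$ |
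| $\Delta\ge n$, or scores alone | $\Theta\big(\log n+\log k\cdot\log n/\log\log n\big)$ |

For small $k$, randomization is necessary.

**Corollary 6.4.** *With scores alone, for fixed $k$ and large $n$, the best ratio of a deterministic algorithm that recommends at most $k$ links is $n^{\Theta(1/k)}$.*

*Proof.* On the chain, any $k$ links leave a run of $g\ge(A-k)/(k+1)$ consecutive levels unused. Let $a$ be the highest level of this run. Give probability 1 to the levels up to $a$, and probability 0 to the rest. The optimum is at least $k2^a$, while the chosen links obtain at most $k2^{a-g+1}$. The ratio is therefore at least $2^{g-1}=n^{\Omega(1/k)}$.

Conversely, run MultiScan with $t=2kn^{3/k}$. Then $Q$ is empty. Also $|S_0|\le k$, because $k+1$ additions would make $w(S_0)>n^3$. By Lemma 5.3, the ratio is $1+4kn^{3/k}$. □

## 7. CONCLUSIONS

We determined, for $k\le\sqrt n$ and probabilities that respect the order of the scores, how the guarantee for centrality-aware link recommendation degrades when the probabilities are uncertain. A constant ratio with $k$ links requires estimates of constant multiplicative error. Without estimates, the optimal randomized ratio is polylogarithmic, and assuming a power-law, exponential or logistic form improves it by at most a constant factor. Our bounds are asymptotic and worst-case. The constants in Section 4.3 are large, so the construction does not predict behavior on small candidate pools.

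Several questions remain. Some of the curves measured in [13] are not monotone. Our lower bounds continue to hold when such curves are allowed, but the analysis of MultiScan uses monotonicity, and it would be useful to know how much of it is needed. We have also not determined the dependence on $\varepsilon$ for ratios $1+\varepsilon$. Finally, a recommender that observes the user's responses can learn the probabilities as it proceeds, and our lower bounds do not cover this adaptive setting.
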